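# Angles Between Two Compressed Sparse Vectors Under Norm/Distance Constraints Alone: A Sharp Law for Nonlinear Encoders

Claude

*Autonomous unpublished manuscript*

*Abstract*—Chang and Wu bounded the angle between two compressed sparse vectors using the norm/distance constraints of the restricted isometry property (RIP). This paper studies how much these constraints imply when the encoder is not assumed to be linear. Let the restricted isometry constant be $\delta$, and let the two vectors have angle $\theta$ and norm ratio $e^L\ge1$. We prove that the largest achievable angle satisfies

$$\alpha_{\max}^2=\min\{\pi^2,\ \theta^2+2\delta L^2/\zeta^2\}+O(\delta(1+L)),$$

where $\zeta=1.1996\ldots$ solves $\zeta\tanh\zeta=1$. The smallest angle obeys the same law with both angles replaced by their supplements. In particular, the least $L$ at which orthogonal vectors can be mapped onto one ray is $(2.3079\ldots)/\sqrt\delta+O(1)$. For vectors of equal norm, we find the extreme angles exactly on explicit ranges of $\theta$. For odd encoders and orthogonal vectors of equal norm, we improve the Chang–Wu bound $\delta/\sqrt{1-\delta^2}$ on the cosine to $\delta+O(\delta^5)$. We also obtain the sharp leading constant in a three-point bi-Lipschitz extension problem.

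*Index Terms:* Compressive sensing; restricted isometry property; achievable angles; nonlinear encoder; bi-Lipschitz map; plane geometry.

## I. INTRODUCTION

A compressive sensing system maps a $K$-sparse vector $x\in\mathbb R^p$ to a short vector $F(x)\in\mathbb R^m$. Write $T_x$ for the support of $x$, and assume $2\le K\le p$ and $0<\delta<1$. The usual stability requirement is that $F(0)=0$ and

$$(1-\delta)\|x-y\|^2\le\|F(x)-F(y)\|^2\le(1+\delta)\|x-y\|^2\tag{1.1}$$

whenever $|T_x\cup T_y|\le K$. All norms are Euclidean. We call any such $F$ a *$\delta$-encoder*. For a matrix, (1.1) is the RIP of order $K$. The condition also makes sense for nonlinear acquisition [4] and nonlinear dimension reduction [5].

Let $u,v$ be nonzero with $|T_u\cup T_v|\le K$, and put

$$\theta=\angle(u,v),\quad \alpha=\angle(F(u),F(v)),\quad L=\Big|\ln\frac{\|v\|}{\|u\|}\Big|,\quad D=\sqrt{\frac{1+\delta}{1-\delta}}.$$

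For a matrix $\Phi$, Chang and Wu [1] normalized $u$ and $v$ and found the range of $\alpha$ allowed by the constraints on $\|\Phi u\|$, $\|\Phi v\|$ and $\|\Phi u\pm\Phi v\|$. At $\theta=\pi/2$ they obtained

$$|\cos\alpha|\le\delta/\sqrt{1-\delta^2}.\tag{1.2}$$

They later improved the right side to $\delta$ [2]. For matrices the question is closed, since the generalized Wielandt inequality [3] gives the sharp range

$$D^{-1}\tan(\theta/2)\le\tan(\alpha/2)\le D\tan(\theta/2).\tag{1.3}$$

The proof of (1.3) uses linearity throughout. The geometric argument of [1] uses it only to rescale the vectors and to constrain their sum. This leaves the question of which angles are achievable under the norm/distance constraints themselves. We denote by $\alpha_{\max}$ and $\alpha_{\min}$ the supremum and infimum of $\alpha$ over all $\delta$-encoders, with $m$ unrestricted. The contributions are as follows.

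1. *A law for arbitrary norms.* With $\Lambda=\sqrt{2\delta}\,L/\zeta$, we prove, uniformly in $\delta$, $\theta$ and $L$, that
$$\begin{aligned}\alpha_{\max}^2&=\min\{\pi^2,\ \theta^2+\Lambda^2\}+O(\delta(1+L)),\\(\pi-\alpha_{\min})^2&=\min\{\pi^2,\ (\pi-\theta)^2+\Lambda^2\}+O(\delta(1+L)).\end{aligned}\tag{1.4}$$
Thus the constraints (1.1) imply no nontrivial angle bound that is independent of the norms. The encoders attaining (1.4) can be taken odd, with $O(\delta^{-4}K\ln(ep/K))$ outputs.

2. *Exact formulae for equal norms.* When $L=0$, we show that $\alpha_{\max}=D\theta$ if $\theta\le\pi/(D+1)$, and that $\sin(\alpha_{\min}/2)=D^{-1}\sin(\theta/2)$ if $4\sin^2(\theta/2)\ge D(D-1)$.

3. *The room left in (1.2).* For odd encoders and orthogonal vectors of equal norm, all four constraints of [1] remain valid. In this setting the optimal bound on $|\cos\alpha|$ is $\delta+O(\delta^5)$.

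Section II reduces the problem to the plane. Section III gives the construction, and Section IV the matching bound. Section V treats equal norms and discusses earlier work. Section VI gives applications, and Section VII concludes. The proofs are collected in the appendix.

## II. FORMULATION IN THE PLANE

A *plane $\delta$-map* is a map $f:\mathbb R^2\to\mathbb R^n$ with $f(0)=0$ that satisfies (1.1) for all $x,y\in\mathbb R^2$. Choose a plane $E$ containing $u$ and $v$ inside a $K$-dimensional coordinate subspace, and identify it with $\mathbb R^2$.

***Lemma 2.1:*** The angles achieved by $\delta$-encoders are exactly those achieved by plane $\delta$-maps. If a plane $\delta'$-map into $\mathbb R^n$ achieves $\alpha$ and $\delta'<\delta$, then so does a $\delta$-encoder with

$$m\le n+O\big((\delta-\delta')^{-2}K\ln(ep/K)\big).$$

Both statements also hold within the class of odd maps.

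*[Proof]:* See Appendix. □

Replacing $f(x)$ by $f(cx)/c$, and exchanging $u$ and $v$ if needed, we may assume

$$u=(1,0),\qquad v=e^L(\cos\theta,\sin\theta).\tag{2.1}$$

The function $z/\cosh z$ on $[0,\infty)$ is largest at the positive root $\zeta$ of $z\tanh z=1$. Hence

$$\mu\triangleq\max_{z\ge0}\frac{z^2}{\cosh^2z}=\frac{\zeta^2}{\cosh^2\zeta}=\zeta^2-1=0.439\ldots\tag{2.2}$$

Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

## III. CONSTRUCTION OF THE EXTREME ANGLES

We move each circle centered at the origin rigidly into $\mathbb R^3$, by a rotation that varies with the logarithm of its radius. Spinning the circles within their plane at rate $\sigma$ would change distances at order $\sigma$. Tilting their plane changes distances only at order $\sigma^2$. We therefore use tilting alone, about an axis that turns as the radius grows.

Let $L>0$ and fix a target angle $\alpha\in[\theta,\pi]$. Put

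$$\omega=\theta/L,\qquad\Omega=\alpha/L,\qquad\sigma=\sqrt{\Omega^2-\omega^2}.$$

Regard $\mathbb R^2$ as the span of $e_1,e_2$ in $\mathbb R^3$. Let $J=e_2e_1^T-e_1e_2^T$ and $H=e_3e_1^T-e_1e_3^T$. Define

$$U(t)=e^{t(\omega J+\sigma H)}e^{-t\omega J},\qquad f(x)=U(\ln\|x\|)\,x,\qquad f(0)=0.\tag{3.1}$$

***Lemma 3.1:*** The map (3.1) is odd, preserves norms, and satisfies $\angle(f(u),f(v))=\alpha$. For all distinct $x,y\in\mathbb R^2$,

$$1-\sigma^2(\mu+2\Omega)\le\frac{\|f(x)-f(y)\|^2}{\|x-y\|^2}\le1+\sigma^2(1+2\Omega).\tag{3.2}$$

*[Proof]:* See Appendix. □

***Theorem 3.2:*** An angle $\alpha\in[0,\pi]$ is achieved by an odd $\delta$-encoder if either

$$0\le\alpha^2-\theta^2\le\Lambda^2-13\delta L$$

or

$$0\le(\pi-\alpha)^2-(\pi-\theta)^2\le\Lambda^2-13\delta L.$$

*[Proof]:* See Appendix. □

## IV. DERIVATION OF THE MATCHING BOUND

Join $u$ to $v$ by a logarithmic spiral, and add its reflection in the origin. The upper constraint in (1.1) limits the speed of the image of each arm. The lower constraint prevents the two images from approaching each other.

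Each constraint bounds the turning rate in terms of the unknown radial stretch. When the two bounds are added and averaged over scales, this stretch cancels. Their weights are $1$ and $\mu$, which accounts for the constant $1+\mu=\zeta^2$.

***Theorem 4.1:*** Every $\delta$-encoder satisfies

$$\begin{aligned}\alpha^2&\le\theta^2+\Lambda^2+C\delta(1+L),\\(\pi-\alpha)^2&\le(\pi-\theta)^2+\Lambda^2+C\delta(1+L).\end{aligned}\tag{4.1}$$

*[Proof]:* See Appendix. □

***Theorem 4.2:*** The law (1.4) holds for all $0<\delta<1$, $0\le\theta\le\pi$ and $L\ge0$. It remains true if the encoders are required to be odd and to have at most $C\delta^{-4}K\ln(ep/K)$ outputs.

*[Proof]:* Combine Theorems 3.2 and 4.1. For the last assertion, apply Lemma 2.1 to the maps (3.1) with $\delta'=\delta-\delta^2$. Replacing $\Lambda^2$ by $(1-\delta)\Lambda^2$ changes each minimum in (1.4) by at most $\pi^2\delta$. □

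## V. DISCUSSIONS

*A. Vectors of Equal Norm*

At $L=0$, formula (1.4) bounds only the order of the deviation. Two different maps, a fan and a fold, give exact values.

***Theorem 5.1:*** Let $L=0$ and $\theta_0=\pi/(D+1)$.

(1) If $\theta\le\theta_0$, then $\alpha_{\max}=D\theta$. If $\theta_0<\theta\le\pi/D$, then

$$D\theta-\tfrac1{12}D(D^2-1)(\theta-\theta_0)^3\le\alpha_{\max}\le D\theta.$$

(2) If $4\sin^2(\theta/2)\ge D(D-1)$, then $\alpha_{\min}=2\arcsin\big(D^{-1}\sin(\theta/2)\big)$.

*[Proof]:* See Appendix. □

Corollary 6.2 below shows that some restriction on $\theta$ is necessary in part (2).

*B. Special Case $\theta=\pi/2$*

For orthogonal vectors of equal norm and $\delta\le3/5$, Theorem 5.1 gives

$$\cos\alpha_{\min}=\frac{2\delta}{1+\delta},\qquad\alpha_{\max}=\frac{\pi D}{2}-O(\delta^4).$$

The resulting ranges, rounded to a tenth of a degree, are compared below.

| $\delta$ | Bound (1.2) | Matrices | All $\delta$-encoders |
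|---|---|---|---|
| 0.1 | 84.2°–95.8° | 84.3°–95.7° | 79.5°–99.5° |
| 0.2 | 78.2°–101.8° | 78.5°–101.5° | 70.5°–110.2° |
| 0.3 | 71.7°–108.3° | 72.5°–107.5° | 62.5°–122.6° |

If $F$ is odd, then $F(u)+F(v)=F(u)-F(-v)$, so the sum constraint of [1] is available. The right side of (1.2) is $\delta+\delta^3/2+O(\delta^5)$. One further test point removes the cubic term.

***Theorem 5.2:*** For $L=0$ and $\theta=\pi/2$, the supremum of $|\cos\alpha|$ over odd $\delta$-encoders lies between $\delta$ and $\delta+C\delta^5$.

*[Proof]:* See Appendix. □

*C. Connection to Previous Works*

Logarithmic spirals are the classical examples in John's theory of rotation and strain [6]. For near-isometries between spaces of equal dimension, the rotation between two scales is $O(\delta(1+L))$ in each fixed dimension. Gutlyanskiĭ and Martio [7] proved sharp rotation estimates for maps of the plane to itself. Those results do not apply here, because the image of the plane can bend.

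The closest work we know is that of Mahabadi, Makarychev, Makarychev and Razenshteyn [5]. They used spirals to extend $(1+\varepsilon)$-distortion maps between subsets of the line to maps $\mathbb R\to\mathbb R^2$ of distortion $1+O(1/\ln^2(1/\varepsilon))$, and showed that this order is optimal. The scale $\sqrt\delta\,L$, and the idea of spiralling through an extra dimension, are therefore already present in their work. To our knowledge, the constant $\zeta$ and the law (1.4) for general $\theta$ are new.

The fan in Theorem 5.1 is modeled on the strain fields of Michell's optimal frames [8].

## VI. APPLICATIONS

*A. Collapse of Two Directions*

A weak signal and a strong interferer cannot be told apart by direction if their images lie on one ray. Define

$$L_\theta=\zeta\sqrt{\frac{\theta(2\pi-\theta)}{2\delta}},\qquad\text{so that}\qquad L_{\pi/2}=\frac{2.3079\ldots}{\sqrt\delta}.$$

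***Corollary 6.1:*** The value $\alpha=0$ is achievable if $L\ge L_\theta+10$, and is not achievable if $L\le L_\theta-C$. The same holds for $\alpha=\pi$ with $L_{\pi-\theta}$ in place of $L_\theta$.

***Corollary 6.2:*** Let $L=0$ and $0<\theta\le\pi/3$. The value $\alpha=0$ is achievable if $\ln(1/\theta)\ge L_{\pi/2}+C$, and is not achievable if $\ln(1/\theta)\le L_{\pi/2}-C$.

*[Proofs]:* See Appendix. □

*B. Outer Bi-Lipschitz Extension*

The distortion of a map is the ratio of the supremum to the infimum of its stretch factors. The map $0\mapsto0$, $\varepsilon\mapsto-\varepsilon$, $1\mapsto1$ has distortion $1+O(\varepsilon)$. It is the basic obstruction in the extension problem of [5].

***Corollary 6.3:*** As $\varepsilon\to0$, the infimum of the distortions of extensions of this map to $\mathbb R\to\mathbb R^m$, with $m$ unrestricted, is

$$1+\frac{\pi^2\zeta^2}{2\ln^2(1/\varepsilon)}+O\Big(\frac1{\ln^3(1/\varepsilon)}\Big).$$

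*[Proof]:* See Appendix. □

## VII. CONCLUSIONS

Under the norm/distance constraints alone, the squared angle between two sparse vectors can grow by $2\delta L^2/\zeta^2+O(\delta(1+L))$ until the angle reaches $\pi$, and by no more. The scale-free bounds known for matrices therefore depend on the ability to rescale the inputs.

We have not determined the error term in (1.4), the exact equal-norm range outside the cases of Theorem 5.1, or whether the term $\delta^5$ in Theorem 5.2 is necessary.

## APPENDIX: SUPPORTING TECHNICAL PROOFS

We repeatedly use the fact that a map fixing the origin with distortion at most $D$ satisfies (1.1) after multiplication by a positive constant. This multiplication does not change angles.

*A. Proof of Lemma 2.1*

The restriction of a $\delta$-encoder to $E$ is a plane $\delta$-map. Conversely, let $f$ be a plane $\delta$-map and let $\Pi$ be the orthogonal projection onto $E$. Then

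$$F(x)=(f(\Pi x),\ x-\Pi x)\tag{A.1}$$

satisfies (1.1) on the whole space and achieves the same angle.

For the second statement, put $\eta=(\delta-\delta')/2$. There is a matrix $\Phi$ with $O(\eta^{-2}K\ln(ep/K))$ rows that satisfies the RIP of order $K$ with constant $\eta$ [9]. Choose a linear map $S$ that preserves $\Phi E$, is the identity on its orthogonal complement, and makes $S\Phi$ isometric on $E$. The squared singular values of $S$ lie in $[(1+\eta)^{-1},(1-\eta)^{-1}]$.

Follow $S\Phi$ by the map (A.1) built on the plane $S\Phi E$. On the pairs in (1.1), the squared distortion of the composition is at most

$$\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac{1+\delta'}{1-\delta'}\le\frac{1+\delta}{1-\delta},$$

because $\operatorname{artanh}$ is superadditive on $[0,1)$. All these operations preserve oddness. □

*B. Proof of Lemma 3.1*

Each $U(t)$ is orthogonal, so $f$ is odd and preserves norms. If $\alpha=0$, then $f$ is the identity, so assume $\alpha>0$. Put $e(t)=(\cos\omega t,\sin\omega t,0)$ and

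$$c(t)=U(t)e(t)=e^{t(\omega J+\sigma H)}e_1=e_1\cos\Omega t+\frac{\omega e_2+\sigma e_3}{\Omega}\sin\Omega t.$$

Then $f(u)=c(0)$ and $f(v)=e^Lc(L)$. Their angle is $\Omega L=\alpha$.

Differentiating (3.1) gives $U'(t)=\sigma U(t)\big(e_3e(t)^T-e(t)e_3^T\big)$. Hence, for $y\in\mathbb R^2$,

$$(U(t)y)'=\sigma\langle e(t),y\rangle\,U(t)e_3,\qquad(U(t)e_3)'=-\sigma c(t).\tag{A.2}$$

Inequality (3.2) is clear if $x$ or $y$ is zero. Otherwise let $\|x\|=e^t$ and $\|y\|=e^{t+2z}$, with $z\ge0$. Since $f(x)\perp U(t)e_3$, two integrations using (A.2) give

$$\langle x,y\rangle-\langle f(x),f(y)\rangle=\sigma^2\int_t^{t+2z}\!\!\int_t^a\langle f(x),c(b)\rangle\langle y,e(a)\rangle\,db\,da.$$

The curves $c$ and $e$ have speed at most $\Omega$. The integrand therefore differs from $\langle x,e(t)\rangle\langle y,e(t)\rangle$ by at most $\Omega\|x\|\|y\|(a+b-2t)$. As $f$ preserves norms,

$$\|f(x)-f(y)\|^2-\|x-y\|^2=4\sigma^2z^2\langle x,e(t)\rangle\langle y,e(t)\rangle+R,\tag{A.3}$$

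where $|R|\le8\sigma^2\Omega z^3\|x\|\|y\|$.

Let $\varphi=\angle(x,y)$. Polarization and the law of cosines give, respectively,

$$-\sin^2\frac\varphi2\le\frac{\langle x,e(t)\rangle\langle y,e(t)\rangle}{\|x\|\|y\|}\le\cos^2\frac\varphi2,$$

$$\|x-y\|^2=4\|x\|\|y\|\Big(\sinh^2z\,\cos^2\frac\varphi2+\cosh^2z\,\sin^2\frac\varphi2\Big).$$

We have $z^2\le\sinh^2z$ and $z^2\le\mu\cosh^2z$. So the first term on the right of (A.3) lies between $-\mu\sigma^2\|x-y\|^2$ and $\sigma^2\|x-y\|^2$. Finally, $z^3\le z^2+z^4/3\le\sinh^2z$, which gives $|R|\le2\sigma^2\Omega\|x-y\|^2$. □

*C. Proof of Theorem 3.2*

If $L=0$, the hypothesis forces $\alpha=\theta$ and the identity suffices. Let $L>0$ and $\alpha\ge\theta$. By (3.2), the distortion of $f$ is at most $D$ provided that

$$\sigma^2\big[(1-\delta)(1+2\Omega)+(1+\delta)(\mu+2\Omega)\big]\le2\delta.$$

Since $\mu<1$, the bracket is at most $\zeta^2+4\pi/L$. It thus suffices that

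$$\alpha^2-\theta^2\le\frac{2\delta L^2}{\zeta^2+4\pi/L}.\tag{A.4}$$

The right side is at least $\Lambda^2-8\pi\delta L/\zeta^4\ge\Lambda^2-13\delta L$. Lemma 2.1 gives the encoder. For $\alpha\le\theta$, apply this case to the pair $(u,-v)$ and use oddness. □

*D. Proof of Theorem 4.1*

Let $f$ be a plane $\delta$-map. For $x\ne0$ define

$$P(x)=\frac{f(x)}{\|x\|},\qquad Q(x)=-\frac{f(-x)}{\|x\|},\qquad W=\frac{P+Q}2.$$

We shall prove, for both $G=P$ and $G=Q$, that

$$\angle(P(u),G(v))^2\le\theta^2+\Lambda^2+C\delta(1+L).\tag{A.5}$$

The choice $G=P$ is the first inequality of (4.1). The choice $G=Q$, applied to $(u,-v)$, is the second. We may assume that $\Lambda\le\pi$ and that $\delta$ is below a small absolute constant, since otherwise (A.5) is trivial for large $C$.

*Step 1: Comparable scales.* Polarization of (1.1) gives

$$|\langle f(x),f(y)\rangle-\langle x,y\rangle|\le\delta\big(\|x\|^2+\|y\|^2+\|x\|\|y\|\big).$$

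Consequently, for $G_1,G_2\in\{P,Q,W\}$,

$$|\langle G_1(x),G_2(y)\rangle-\cos\angle(x,y)|\le\delta\Big(1+\frac{\|x\|}{\|y\|}+\frac{\|y\|}{\|x\|}\Big).$$

In particular, $\big|\|G_1(x)\|^2-1\big|\le3\delta$. The function $\arccos^2$ is Lipschitz on $[-1/2,1]$. Hence

$$\angle(G_1(x),G_2(y))^2=\angle(x,y)^2+O(\delta)\tag{A.6}$$

whenever $|\ln(\|x\|/\|y\|)|\le20$ and $\angle(x,y)\le\pi/2$.

If $L\le20$, let $y=(\cos\frac\theta2,\sin\frac\theta2)$. By (A.6), both $\angle(P(u),P(y))^2$ and $\angle(P(y),G(v))^2$ equal $\theta^2/4+O(\delta)$. The triangle inequality for angles gives (A.5).

From now on let $L>20$. Put $\omega=\theta/L$ and $h=2\zeta$. Both $\omega^2$ and $\delta$ are $O(L^{-2})$. Let $x_t=e^t(\cos\omega t,\sin\omega t)$, and write $P_t,Q_t,W_t$ for the values of $P,Q,W$ at $x_t$. Define

$$\nu(t)=\frac{\|P_t\|^2+\|Q_t\|^2}2-1,\qquad a(t)=\angle(W_t,W_{t+h}),\qquad X(t)=\frac{a(t)^2}{h^2}-\omega^2.$$

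Then $|\nu|\le\delta$ by (1.1), and $X=O(\delta)$ by (A.6).

*Step 2: The upper constraint along each arm.* The curve $f(x_t)=e^tP_t$ is locally Lipschitz. For almost every $t$,

$$\|P_t\|^2+(\|P_t\|^2)'+\|P_t'\|^2=\|P_t+P_t'\|^2\le(1+\delta)(1+\omega^2).$$

The same holds for $Q_t$. Averaging and using convexity,

$$\|W_t'\|^2\le\omega^2+\delta(1+\omega^2)-\nu(t)-\nu'(t).$$

The angle $a(t)$ is at most $\int_t^{t+h}\|W_s'\|/\|W_s\|\,ds$. The Cauchy–Schwarz inequality then gives $(1-3\delta)a(t)^2\le h\int_t^{t+h}\|W_s'\|^2ds$. Therefore

$$X(t)\le\delta-\frac1h\int_t^{t+h}\nu(s)\,ds-\frac{\nu(t+h)-\nu(t)}h+O(\delta L^{-2}).\tag{A.7}$$

*Step 3: The lower constraint between the arms.* Let $\lambda=e^h/(1+e^h)$ and $g(s)=2-2\cos\sqrt s$. Apply (1.1) to $x_{t+h}$ and $-x_t$, and divide by $(e^{t+h}+e^t)^2$. This gives

$$\|\lambda P_{t+h}+(1-\lambda)Q_t\|^2\ge(1-\delta)\big[1-\lambda(1-\lambda)g(\omega^2h^2)\big].$$

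The left side equals

$$\lambda\|P_{t+h}\|^2+(1-\lambda)\|Q_t\|^2-\lambda(1-\lambda)\|P_{t+h}-Q_t\|^2.$$

The pair $-x_{t+h},x_t$ gives the same inequality with $P$ and $Q$ exchanged. The mean of $P_{t+h}-Q_t$ and $Q_{t+h}-P_t$ is $W_{t+h}-W_t$. Averaging the two inequalities thus yields

$$\lambda(1-\lambda)\Big[\|W_{t+h}-W_t\|^2-(1-\delta)g(\omega^2h^2)\Big]\le\delta+\lambda\nu(t+h)+(1-\lambda)\nu(t).$$

By the law of cosines, $\|W_{t+h}-W_t\|^2\ge(1-3\delta)g(a(t)^2)$. Also $g'(s)=1+O(s)$, and both $a(t)^2$ and $\omega^2h^2$ are $O(L^{-2})$. The bracket is therefore at least $h^2X(t)-O(\delta L^{-2})$. Since $\lambda(1-\lambda)h^2=\zeta^2/\cosh^2\zeta=\mu$, we obtain

$$\mu X(t)\le\delta+\lambda\nu(t+h)+(1-\lambda)\nu(t)+O(\delta L^{-2}).\tag{A.8}$$

*Step 4: Summation over scales.* Let $k=\lfloor L/h\rfloor-3$ and $I=[h,(k+1)h]$. For $0\le s\le h$,

$$\int_I\nu(t+s)\,dt=\int_I\nu(t)\,dt+O(\delta).$$

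Add (A.7) and (A.8) and integrate over $I$. The terms in $\nu$ cancel up to $O(\delta)$, and (2.2) gives

$$\zeta^2\int_IX(t)\,dt\le2\delta L+O(\delta).$$

By averaging, there is $t_0\in[h,2h]$ with $h\sum_{j=0}^{k-1}X(t_0+jh)\le\int_IX$. Consider the chain

$$P(u),\ W_{t_0},\ W_{t_0+h},\ \ldots,\ W_{t_0+kh},\ G(v),$$

placed at times $0,t_0,\ldots,t_0+kh,L$. Let $a_j$ be its successive angles and $\ell_j$ its time gaps. The first and last gaps lie in $[h,3h]$, and $3h\omega<\pi/2$, so (A.6) applies to these two links. The triangle and Cauchy–Schwarz inequalities give

$$\angle(P(u),G(v))^2\le L\sum_j\frac{a_j^2}{\ell_j}\le L\Big(\omega^2L+\frac{2\delta L}{\zeta^2}+O(\delta)\Big).$$

This is (A.5). □

For $\theta=0$ and $G=P$, the proof uses $f$ only on the line through $u$. We need this in Corollary 6.3.

*E. Proof of Theorem 5.1*

Scale $f$ so that its stretch factors lie in $[1,D]$.

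(1) The image of the unit circular arc from $u$ to $v$ has length at most $D\theta$ and avoids the open unit ball. Radial projection onto the unit sphere gives $\alpha\le D\theta$.

For the construction, identify $\mathbb R^2$ with $\mathbb C$. On three consecutive sectors filling the upper half-plane, define

$$\begin{aligned}f(re^{i\varphi})&=re^{iD\varphi},&&0\le\varphi\le\theta_0/2,\\ f\big(e^{i\theta_0/2}(a+ib)\big)&=e^{iD\theta_0/2}(a+iDb),&&a,b\ge0,\\ f(re^{i\varphi})&=Dre^{i(\pi-(\pi-\varphi)/D)},&&(\pi+\theta_0)/2\le\varphi\le\pi.\end{aligned}$$

Extend by $f(\bar x)=\overline{f(x)}$. The pieces agree on their common rays because $(D+1)\theta_0=\pi$, and $f$ is a homeomorphism of the plane. Within each sector its derivative has singular values $1$ and $D$. Integrating along segments shows that $f$ is $D$-Lipschitz and $f^{-1}$ is $1$-Lipschitz.

Place $u,v$ at $e^{\mp i\theta/2}$. If $\theta\le\theta_0$, then $\alpha=D\theta$. Otherwise let $\psi=(\theta-\theta_0)/2$. The arguments of the two images differ by $D\theta_0+2\arctan(D\tan\psi)$. The claim follows from $D\theta\le\pi$ and

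$$0\le D\psi-\arctan(D\tan\psi)=\int_0^\psi\frac{D(D^2-1)\sin^2s}{1+(D^2-1)\sin^2s}\,ds\le\frac{D(D^2-1)\psi^3}3.$$

(2) Let $d=2\sin(\theta/2)$, and let the norms of the two images be $1\le r'\le r\le D$. The law of cosines gives

$$4\sin^2(\alpha/2)\ge\frac{d^2-(r-r')^2}{rr'}.$$

The right side is at least $d^2/D^2$, because

$$d^2(D^2-rr')\ge D(D-1)\cdot D(D-r')\ge D^2(r-r')^2.$$

Equality is attained by the fold $f(a,b)=(Da,\ b,\ \sqrt{D^2-1}\,|b|)$ at the points $(\cos\frac\theta2,\pm\sin\frac\theta2)$. Its stretch factors lie in $[1,D]$. □

*F. Proof of Theorem 5.2*

Take $u=(1,1)$ and $v=(1,-1)$. The matrix $\operatorname{diag}(\sqrt{1+\delta},\sqrt{1-\delta})$ gives $\cos\alpha=\delta$.

For the upper bound we may assume $\delta\le1/3$. Scale the odd map $f$ so that its stretch factors lie in $[1,D]$. Then $D^2-1\le3\delta\le1$. Put

$$M=\frac{f(u)+f(v)}2,\quad Z=\frac{f(u)-f(v)}2,\quad A=\|M\|^2,\quad B=\|Z\|^2,\quad c=\langle M,Z\rangle.$$

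Using the symmetries of the square with vertices $\pm u,\pm v$, assume $\cos\alpha\ge0$ and $c\ge0$. Oddness and the distance constraints give $A,B\in[1,D^2]$. The norm constraints give $c\le(D^2-1)/2$. Define the slack $\eta=(D^2-A)+(B-1)$. Then

$$\delta-\frac{A-B}{A+B}=\frac{2(D^2B-A)}{(D^2+1)(A+B)}\ge\frac\eta6.$$

Since $A+B\ge2$ and $(1-c^2)^{-1/2}\le1+c^2$ for $c\le1/2$,

$$\cos\alpha=\frac{A-B}{\sqrt{(A+B)^2-4c^2}}\le\delta+\delta c^2-\frac\eta6.\tag{A.9}$$

If $c=0$ we are done. Otherwise let $t=2c/(D^2-1)\in(0,1]$. The test point is $x=(1-t,1)$, on the segment from $u$ to $-v$. Write $f(u)-f(x)=tM+r$. The upper constraints on the two parts of this segment give

$$\frac{\|tM+r\|^2}{t}+\frac{\|(2-t)M-r\|^2}{2-t}\le2D^2,$$

so $\|r\|^2\le t(2-t)(D^2-A)\le2t\eta$.

The lower constraint between $x$ and $v$ reads $\|2Z-tM-r\|^2\ge4+t^2$. Expanding it and using $\|2Z-tM\|\le3\sqrt2$, we get

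$$2tc=4tc-t^2(D^2-1)\le6\eta+12\sqrt{t\eta}.$$

Thus either $\eta\ge tc/6$ or $\eta\ge tc^2/144$. In both cases $\eta\ge tc^2/144\ge c^3/(216\delta)$. By (A.9),

$$\cos\alpha\le\delta+\delta c^2-\frac{c^3}{1296\,\delta}.$$

The right side is at most $\delta$ if $c\ge1296\delta^2$, and at most $\delta+1296^2\delta^5$ otherwise. □

*G. Proofs of Corollaries 6.1–6.3*

*Corollary 6.1.* We have $\pi^2-(\pi-\theta)^2=2\delta L_\theta^2/\zeta^2$. If $L\ge L_\theta+10$, then

$$2(L^2-L_\theta^2)/\zeta^2\ge20L/\zeta^2\ge13L,$$

and Theorem 3.2 gives $\alpha=0$. Conversely, if $\alpha=0$, Theorem 4.1 gives $L_\theta^2\le L^2+O(1+L)$. Hence $L_\theta\le L+O(1)$. The case $\alpha=\pi$ is identical.

*Corollary 6.2.* The operation $f\mapsto f(\cdot+u)-f(u)$ is a bijection on plane $\delta$-maps. Apply the translated map to the pair $(v-u,-u)$. This pair has angle $\theta'=(\pi-\theta)/2$ and logarithmic norm ratio $L'=\ln(1/\theta)+O(1)$. Let $\alpha'$ be the angle between its images. Then $\alpha'=\pi$ implies $\alpha=0$, and $\alpha=0$ implies $\alpha'\in\{0,\pi\}$.

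The two thresholds in Corollary 6.1 satisfy

$$\tfrac12L_{\pi/2}\le L_{\theta'}\le L_{\pi-\theta'},$$

and both equal $L_{\pi/2}(1+O(\theta))$. If $\alpha=0$ is achievable, or if $L'\ge L_{\pi/2}$, then $L_{\pi/2}=O(1+L')$, and so $\theta L_{\pi/2}=O(1)$. In either case both thresholds are $L_{\pi/2}+O(1)$, and Corollary 6.1 gives the claim.

*Corollary 6.3.* Here $\theta=0$, $\alpha=\pi$ and $L=\ln(1/\varepsilon)$. An extension of distortion $D$ satisfies (1.1) on the line after scaling. By the remark following the proof of Theorem 4.1,

$$\pi^2\le2\delta L^2/\zeta^2+C\delta(1+L).$$

Conversely, restrict (3.1) to the line through $u$ and replace $f(x)$ by $\varepsilon f(x/\varepsilon)$. This map preserves norms and sends $\varepsilon$ and $1$ to opposite rays, so a rotation of it extends the three-point map. By (A.4), its distortion is at most the value of $D$ corresponding to $\delta=\pi^2(\zeta^2+4\pi/L)/(2L^2)$. Since $D\ge1+\delta$ always, and $D=1+\delta+O(\delta^2)$ for small $\delta$, the two bounds match. □
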